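\documentclass[preprint,10pt]{elsarticle}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\btheta{\boldsymbol\theta}\def\bvartheta{\boldsymbol\vartheta}
\def\bxi{\boldsymbol\xi}\def\bx{\boldsymbol x}\def\by{\boldsymbol y}
\def\bu{\boldsymbol u}\def\bc{\boldsymbol c}\def\bg{\boldsymbol g}
\def\bX{\boldsymbol X}\def\bY{\boldsymbol Y}
\def\bfA{\mathbf A}\def\bfB{\mathbf B}\def\bfC{\mathbf C}\def\bfG{\mathbf G}
\def\bfH{\mathbf H}\def\bfI{\mathbf I}\def\bfJ{\mathbf J}\def\bfM{\mathbf M}
\def\bfO{\mathbf O}\def\bfP{\mathbf P}\def\bfU{\mathbf U}\def\bfW{\mathbf W}
\def\bSigma{\mathbf\Sigma}\def\bGamma{\mathbf\Gamma}\def\bPi{\mathbf\Pi}
\def\wass{{\sf W}}\def\RR{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}
\DeclareMathOperator{\tr}{tr}

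\begin{document}
\begin{frontmatter}
\title{The Memory Cost of Parallel Log-Concave Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider sampling from a smooth and strongly log-concave density on $\RR^p$, with condition number $\kappa$, when memory is limited and gradients carry a very small noise. We prove that no algorithm with $p^{1-\delta}$ parallel units and $p^{2-\delta}$ bits of memory runs in time polynomial in $p$ and $\log\kappa$, even if the target is Gaussian. For Gaussian targets we determine the optimal time up to a constant in the exponent. It is $p^{\Theta(\Lambda)}$, where $\Lambda$ is of order $\log(\log\kappa/\log p)$ at polynomially small noise levels, and nearly linear memory attains it. With $p$ units, each storing one vector, the time drops to $O(\Lambda)$. The lower bound also holds for minimizing a strongly convex quadratic function.
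\end{abstract}
\end{frontmatter}

\section{Introduction}

A parallel computation is limited by its storage as well as by its number of processors. In high dimension, the basic distinction is between methods that keep a few vectors and methods that keep a matrix. In optimization, gradient methods are of the first kind, and their cost is polynomial in the condition number $\kappa$. Cutting-plane methods are of the second kind, and their cost is polynomial in the dimension $p$ and in $\log\kappa$. Woodworth and Srebro \cite{WS19} asked whether the two advantages can be combined.

Sampling algorithms are divided in the same way. Those that first put the target in isotropic position store a $p\times p$ matrix and depend on $\kappa$ only through its logarithm \cite{LV07}. Langevin algorithms need no such matrix. Their guarantees are polynomial in $\kappa$, and remain so after parallelization \cite{SL19,YD24,ACV24,ZS25}, as do those of recent accelerated samplers \cite{CCLZ26}.

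Our starting point is the work of Yu and Dalalyan \cite{YD24}, who bound the running time of randomized midpoint methods that evaluate $R$ gradients per unit of time. They observe that these methods store $R$ vectors, and that storage becomes an obstacle for severely ill-conditioned targets. They also discuss the extension to approximate gradients. We study what any algorithm can achieve under these two constraints, and obtain the following results.
\begin{itemize}
\item \textbf{A superpolynomial lower bound~~} Theorem~\ref{thm:lower} shows that a sampler storing $p^{1-\delta}$ vectors cannot run in time polynomial in $p$ and $\log\kappa$. The target is Gaussian, and the gradient noise is unbiased and far smaller than the noise that a Langevin algorithm injects on purpose. To our knowledge, this is the first lower bound for log-concave sampling at constant accuracy that is superpolynomial in the dimension. Corollary~\ref{cor:opt} gives the same bound for optimization.
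\item \textbf{A matching sampler~~} Theorem~\ref{thm:upper} shows that, for Gaussian targets, the exponent in the lower bound has the right order. It is attained with nearly linear memory. Given $p$ vectors of storage, the same algorithm is exponentially faster.
\end{itemize}
These results concern the following question.

\textit{How does the time needed to sample an ill-conditioned target depend on the number of vectors that the sampler can store?}

The answer separates two settings.
\begin{description}
\item[Quadratic storage:] There are $p$ parallel units and room for a $p\times p$ matrix.
\item[Subquadratic storage:] For a fixed $\delta>0$, there are at most $p^{1-\delta}$ parallel units and $p^{2-\delta}$ bits.
\end{description}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\preccurlyeq$ for the positive semi-definite order, and $\lambda_k(\bfA)$ for the $k$-th largest eigenvalue of a symmetric matrix $\bfA$. The Wasserstein-2 and total variation distances are denoted by $\wass_2$ and ${\sf TV}$. The Wishart law $\mathcal W_D(a)$ is the law of $\bGamma^\top\bGamma$, where $\bGamma$ is an $a\times D$ matrix with independent standard Gaussian entries. The letter $C$ denotes an absolute constant that may change from line to line.

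\section{Sampling with subquadratic storage: the lower bound}

The target has density $\pi(\btheta)\propto\exp\{-f(\btheta)\}$ on $\RR^p$. We work under the usual condition on the potential.

\begin{assumption}\label{asm:f}
The function $f$ is twice differentiable and $m\bfI_p\preccurlyeq\nabla^2f\preccurlyeq M\bfI_p$ for known constants $0<m\leqslant M$. We set $\kappa=M/m$ and denote the minimizer of $f$ by $\btheta^*$.
\end{assumption}

The sampler has access to $f$ through the following oracle.

\begin{assumption}\label{asm:g}
Each query $\btheta\in\RR^p$ is answered by $\nabla f(\btheta)+v(\btheta)\bxi$, where $\bxi\sim\mathcal N_p(0,\bfI_p)$ is drawn afresh and, for a known $\sigma\in(0,1]$, the function $v$ satisfies
\[
v(\btheta)^2\leqslant\sigma^2m\,\big(1+f(\btheta)-f(\btheta^*)\big).
\]
\end{assumption}

Variance bounds that are affine in $f-f(\btheta^*)$ are standard for stochastic gradients \cite{KR23}; see \cite{DK19,ACV24} for sampling with inexact gradients. Here the bound is proportional to $m$ rather than $M$, and $\sigma$ may be any negative power of $p$. Under $\pi$, the mean squared error of the oracle is at most $\sigma^2mp(p+1)$. In a Langevin step of size $h\leqslant1/M$, the oracle adds to each coordinate a variance of at most $\sigma^2h(1+f(\btheta)-f(\btheta^*))/\kappa$, while the Brownian increment adds $2h$.

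An \emph{$(R,S,T)$-algorithm} runs for $T\geqslant1$ units of time and keeps a state in $\{0,1\}^S$, initially zero. In each unit of time, it chooses $R$ points of $\RR^p$ as a function of its state and receives the $R$ answers. It then computes a new state from the old state and the answers. The output is a function of the final state. All these functions are arbitrary measurable maps, and may depend on the time and on an infinite read-only random tape. Thus computation and randomness are free, and only what is carried from one unit of time to the next is counted.

Our bounds are expressed in terms of
\begin{equation}\label{eq:Lambda}
\Lambda=\log_2\Big(2+\frac{\log\kappa}{\log(p/\sigma)}\Big).
\end{equation}
All proofs are given in the appendices.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $p_0$ such that the following holds for all $p\geqslant p_0$, $\sigma\in(0,1]$ and $\kappa\leqslant e^p$. Consider any $(R,S,T)$-algorithm with
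\[
R\leqslant p^{1-\delta},\qquad S\leqslant p^{2-\delta},\qquad T\leqslant p^{\delta\Lambda/20-2}.
\]
There are a centered Gaussian target $\pi$ satisfying Assumption~\ref{asm:f} and an oracle satisfying Assumption~\ref{asm:g} for which the law $\nu$ of the output obeys
\[
\wass_2(\nu,\pi)\geqslant\tfrac16\sqrt{p/m}\qquad\text{and}\qquad{\sf TV}(\nu,\pi)\geqslant\tfrac9{10}.
\]
\end{theorem}

Returning the known minimizer already gives an error of at most $\sqrt{p/m}$. The theorem therefore says that this trivial guarantee cannot be improved by more than a constant factor. The same proof applies when the minimizer is unknown and has to be found.

\begin{corollary}[Quadratic minimization]\label{cor:opt}
In the setting of Theorem~\ref{thm:lower}, suppose that $T\leqslant p^{\delta\Lambda/20-3}$. There are a quadratic function and an oracle satisfying Assumptions~\ref{asm:f} and~\ref{asm:g} for which the output $\bvartheta$ obeys $\PP(\|\bvartheta-\btheta^*\|\leqslant\|\btheta^*\|/6)<1/2$.
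\end{corollary}

The hard Hessian is the identity plus a sum of independent random matrices, called levels, with rapidly decreasing weights. The noise generated by a level hides the next one, unless the query lies very close to its kernel. We show that such queries are costly and that a small memory cannot stock many of them. As a result, the costs of successive levels multiply. A level of weight $\mu$ generates noise of order $\sigma\sqrt\mu$, so each weight must be a fixed power of the previous one. This leaves room for a number of levels proportional to $\Lambda$.

\section{Sampling with nearly linear storage: the upper bound}

We now show that the double logarithm in \eqref{eq:Lambda} is the true behavior for Gaussian targets. Rescale so that $m=1$, and let $f(\btheta)=\frac12\btheta^\top\bfH\btheta$.

Suppose that $\bfC$ is a matrix of moderate norm with $\bfI_p\preccurlyeq\bfC^\top\bfH\bfC\preccurlyeq K\bfI_p$. Querying its columns reveals $\bfC^\top\bfH\bfC$ with an error of order $\sigma\sqrt K$, up to powers of $p$. This is enough to build a new preconditioner with roughly $\sqrt K$ in place of $K$. Algorithm~\ref{alg} repeats this step, with the parameters
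\[
\tau=\max\big\{(p\kappa)^{-1},\min(p^{-1},p^9\sigma)\big\},\quad
n_0=\Big\lceil\frac{p^{18}\sigma^2}{\tau^2}\Big\rceil,\quad
Q=2+\Big\lceil\log_2\max\Big\{1,\frac{\log\kappa}{\log(1/\tau)}\Big\}\Big\rceil.
\]

\begin{algorithm}[ht]
\caption{Repeated preconditioning}\label{alg}
\textbf{Input}: $\kappa$, $\tau$, $n_0$, $Q$.\qquad\textbf{Output}: a random vector $\bvartheta$.
\begin{algorithmic}[1]
\State Set $\bfC_0=\bfI_p$ and $K_0=\kappa$.
\For{$q=0$ to $Q-1$}
\State Set $\epsilon_q=\tau\sqrt{K_q}/5$ and $\gamma_q=\epsilon_q/p$. Draw $u_q$ uniformly from $[0,1]$.
\State For each column $\bc_b$ of $\bfC_q$, let $\by_b$ be the average of $n_0$ answers to the query $\bc_b$.
\State For $a\leqslant b$, set $(\widehat\bfM_q)_{ab}=(\widehat\bfM_q)_{ba}=\gamma_q\lfloor\bc_a^\top\by_b/\gamma_q+u_q\rfloor$.
\State Write $\widehat\bfM_q+2\epsilon_q\bfI_p=\bfU_q^\top\bfU_q$, with $\bfU_q$ the upper triangular Cholesky factor.
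\State Set $\bfC_{q+1}=\sqrt{1+4\epsilon_q}\,\bfC_q\bfU_q^{-1}$ and $K_{q+1}=1+5\epsilon_q$.
\EndFor
\State Draw $\bxi\sim\mathcal N_p(0,\bfI_p)$. Return the projection of $\bfC_Q\bxi$ onto the centered ball of radius $2\sqrt p$.
\end{algorithmic}
\end{algorithm}

The matrices need not be stored, since each entry can be recomputed whenever it is needed. The randomly shifted rounding in line~5, an idea of Saks and Zhou \cite{SZ99}, makes all recomputations agree despite the noise.

\begin{theorem}\label{thm:upper}
Let $p\geqslant C$, $\sigma\in(0,1]$ and $\kappa\leqslant e^p$. Algorithm~\ref{alg} can be implemented as an $(R,S,T)$-algorithm with either of the following sets of parameters:
\begin{align*}
\textbf{a)}&\quad R=1,& S&\leqslant Cp\Lambda\log(p\kappa),& T&\leqslant p^{C\Lambda},\\
\textbf{b)}&\quad R=p,& S&\leqslant Cp^2\log(p\kappa),& T&\leqslant(\Lambda+7)\lceil p^{20}\sigma^2\rceil.
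\end{align*}
In both cases, $\wass_2(\nu,\pi)\leqslant m^{-1/2}$ for every centered Gaussian target satisfying Assumption~\ref{asm:f} and every oracle satisfying Assumption~\ref{asm:g}.
\end{theorem}

\section{Discussion}

We first translate the theorems into the framework of \cite{YD24}. We then compare them with known lower bounds and describe what they leave open.

\subsection{Consequences for samplers that store $R$ vectors}

Say that an algorithm \emph{stores $R$ vectors} if it uses at most $R$ parallel units and $CRp\log(p\kappa)$ bits, with $C$ as in Theorem~\ref{thm:upper}. Let $T^*(R)$ be the least time in which such an algorithm achieves $\wass_2(\nu,\pi)\leqslant\frac1{10}\sqrt{p/m}$ for all centered Gaussian targets and all oracles satisfying our assumptions.

\begin{corollary}[Time as a function of storage]\label{cor:main}
Fix $\delta\in(0,1)$ and $a\geqslant10$, and set $\sigma=p^{-a}$. Let $p\to\infty$, with $\log\kappa/\log p\to\infty$ and $\log\kappa\leqslant p^{\delta/2}$. Then, with constants depending only on $\delta$,
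\[
T^*(R)=p^{\Theta(\Lambda)}\quad\text{for}\quad\log_2p\leqslant R\leqslant p^{1-\delta},\qquad\text{whereas}\qquad T^*(p)\leqslant\Lambda+7.
\]
\end{corollary}

This follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} applied with $\delta/3$. For $\kappa=e^{\log^2p}$, the two times are $p^{\Theta(\log\log p)}$ and $O(\log\log p)$. For $\kappa=\exp(p^{\delta/2})$, they are $p^{\Theta(\log p)}$ and $O(\log p)$. When memory is free, $R$ units speed up a computation by a factor of at most $R$. When each unit brings its own storage, the gain can thus exceed every power of $R$.

\subsection{Comparison with earlier lower bounds}

Earlier lower bounds for log-concave sampling do not restrict memory. For Gaussian targets, the optimal number of exact queries is $\min(\sqrt\kappa,p)$ up to logarithmic factors \cite{CDLLN24}. For general targets at fixed $\kappa$, it is $\exp\{(\log p)^{1/2+o(1)}\}$ \cite{OAI26,ZSu26,ZW26}. Lower bounds on the number of parallel rounds appear in \cite{ZWS24,Dog26}. None of these bounds for strongly log-concave targets exceeds the order $p$.

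Trade-offs between memory and queries have been studied in three related problems.
\begin{itemize}
\item[\textbf{a)}] For convex optimization, the line of work begun by Marsden, Sharan, Sidford and Valiant \cite{MSSV22,BZJ23,CP23,MNS26} shows that limited memory forces a superlinear number of queries. These results use nonsmooth functions and exact oracles, and their bounds stay below $p^2$.
\item[\textbf{b)}] For the feasibility problem, Blanchard \cite{Bla24} proved bounds that are polynomial in the inverse accuracy; see also \cite{YB26}. There, an adversarial oracle chooses the separating hyperplanes and may adapt to the algorithm.
\item[\textbf{c)}] For linear regression from a stream of samples, Sharan, Sidford and Valiant \cite{SSV19} proved that subquadratic memory forces $\Omega(p\log\log(1/\varepsilon))$ samples at accuracy $\varepsilon$. They raised the question of the dependence on the condition number.
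\end{itemize}
Corollary~\ref{cor:opt} gives a superpolynomial bound for a fixed quadratic function with unbiased gradients. It covers randomized algorithms with up to $p^{2-\delta}$ bits. Since our oracle is noisy, it does not imply the results in \textbf{a)}.

\subsection{Exact versus approximate gradients}

Noise is necessary for Theorem~\ref{thm:lower}. An exact oracle satisfies Assumption~\ref{asm:g} with $\sigma=1/\kappa$, for which $\Lambda\leqslant2$. Theorem~\ref{thm:upper} then gives polynomial time with nearly linear memory. Our proof also uses the fact that the noise grows with $f$ in the tails.

We do not know whether non-Gaussian targets force superpolynomial time when gradients are exact or uniformly accurate. In particular, we settle the question of \cite{WS19} only for the oracle of Assumption~\ref{asm:g}. Theorem~\ref{thm:upper} is limited to Gaussian targets, so the complexity of the whole class in Assumption~\ref{asm:f} may be larger than $p^{\Theta(\Lambda)}$. Finally, the results are asymptotic, and the constants in the exponents have not been optimized.

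\appendix
\section{Proof of the lower bound}

By rescaling, we take $m=1$. Throughout this section, $p$ is large in terms of $\delta$, and every $o(1)$ is uniform in the other parameters. We set
\begin{gather*}
L=\lfloor\Lambda/4\rfloor-1,\qquad n=\lceil p^{\delta/5}\rceil,\qquad k=\lceil p^{1-\delta/2}\rceil,\qquad t=2nk,\\
d=\lfloor p/(100L)\rfloor,\qquad r=\lfloor d/(2n)\rfloor,\qquad N=Rn^L.
\end{gather*}
Since $T\geqslant1$ and $\kappa\leqslant e^p$, we have $9\leqslant L\leqslant\log_2p$. It follows that
\begin{equation}\label{eq:par}
\begin{gathered}
R<k,\qquad pT\leqslant n^L,\qquad N\leqslant p^{L+1},\\
t\leqslant r\leqslant d/8,\qquad tr\leqslant kd,\qquad t=o(p),\qquad kr\geqslant p^{2-3\delta/4}.
\end{gathered}
\end{equation}

\textbf{Proof overview}: We show by induction that, in any window of length $n^i$, the queries that nearly annihilate the first $i$ levels span fewer than $k$ directions. Over $n$ such windows, the algorithm then learns no more about level $i+1$ than it would from $t$ matrix-vector products. These are too few to find $k$ directions in its kernel, except with a probability much smaller than $2^{-S}$.

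The division into windows, with a union bound over memory states, goes back to \cite{BC82}. The use of near-kernel vectors comes from \cite{MSSV22}, and the nesting of periods from \cite{Bla24}. Objectives with separated scales were studied from the algorithmic side in \cite{KMSSVY22}. The main new ingredients are the way the noise hides a level and the very small probability in Lemma~\ref{lem:kernel}.

\subsection{The hard target and auxiliary lemmas}

Let $\bfG$ be a $d\times d$ matrix with independent standard Gaussian entries, and let $\bfO$ be an independent Haar orthogonal $p\times p$ matrix. Set
\begin{equation}\label{eq:A}
\bfA=\bfO\bar\bfA\bfO^\top,\qquad\bar\bfA=p^{-2}\begin{bmatrix}\bfG\bfG^\top&\mathbf0\\ \mathbf0&\mathbf0\end{bmatrix}.
\end{equation}
We call $\bfA$ \emph{regular} if the singular values of $\bfG$ lie in $[p^{-2},p]$, in which case $\|\bfA\|\leqslant1$. If the smallest singular value is below $p^{-2}$, some column of $\bfG$ is within $\sqrt d\,p^{-2}$ of the span of the others. This has probability at most $d^{3/2}p^{-2}$. Also, $\|\bfG\|^2$ is bounded by a $\chi^2_{d^2}$ variable. Hence $\bfA$ is regular with probability $1-O(p^{-1/2})$.

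We say that a subspace \emph{solves} $\bfA$ if it contains a $k$-dimensional subspace on which $\bu^\top\bfA\bu\leqslant p^{-15}\|\bu\|^2$. The proofs of the three lemmas of this subsection are postponed to \ref{sec:tech}.

\begin{lemma}\label{lem:kernel}
Suppose that a randomized procedure with unlimited memory adaptively chooses at most $t$ vectors and receives their exact products with $\bfA$. Let $V$ be the span of these vectors. Then $\PP(\bfA\text{ is regular and }V\text{ solves }\bfA)\leqslant e^{-kr}$.
\end{lemma}

Let $\bfA_1,\dots,\bfA_{L-1}$ be independent copies of $\bfA$. Let $\bfA_L=\bfP$ be an independent, uniformly distributed orthogonal projection of rank $\lfloor p/2\rfloor$. Define
\[
z_L=(p/\sigma)^{L+17},\qquad z_i=z_{i+1}^{10}\quad(0\leqslant i<L),\qquad\bfH=\bfI_p+\sum_{i=1}^Lz_i^2\bfA_i,
\]
and note that
\begin{equation}\label{eq:z}
z_i\geqslant16Np^{15}/\sigma^2\qquad\text{for all }i.
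\end{equation}
We take $f(\bx)=\frac12\bx^\top\bfH\bx$ and $v(\bx)^2=\sigma^2f(\bx)$, so that Assumption~\ref{asm:g} holds. Call $\bfH$ regular if $\bfA_1,\dots,\bfA_{L-1}$ are regular, an event of probability $1-o(1)$. In that case $\|\bfH\|\leqslant z_1^3\leqslant\kappa$, because $3\cdot10^{L-1}(L+17)\leqslant16^{L+1}-2\leqslant2^\Lambda-2$. So Assumption~\ref{asm:f} holds as well. For $0\leqslant i\leqslant L$, we use the norms
\[
|\bx|_i^2=\|\bx\|^2+\sum_{j=1}^iz_j^2\,\bx^\top\bfA_j\bx.
\]

Execute the given algorithm $p$ times in a row with independent tapes, and pad with zero queries. By \eqref{eq:par}, this defines an $(R,S,n^L)$-algorithm. Given $\bfH$, the $p$ outputs $\bY_1,\dots,\bY_p$ are independent with law $\nu$. We draw in advance one noise vector for each unit of time and each parallel unit. A zero query always receives the answer zero and is ignored below.

An \emph{$i$-run} is specified by a multiple $j<n^L$ of $n^i$ and by a state $s\in\{0,1\}^S$, reachable or not. It is the execution of time units $j+1,\dots,j+n^i$ starting from $s$, with the tape and the noise vectors already drawn. Every $(i+1)$-run is a concatenation of $n$ $i$-runs. For any run, define
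\[
\bSigma_i=\sum_{\bx}\frac{\bx\bx^\top}{|\bx|_i^2},
\]
where the sum is over its queries. Let $\mathcal H_i$ be the event that $\lambda_k(\bSigma_i)\leqslant1/z_i$ for every $i$-run.

Fix $i<L$ and set $\beta=pz_i^{-1/2}=pz_{i+1}^{-5}$. We \emph{monitor} an $(i+1)$-run as follows. Start with $V=\{0\}$ and examine the queries in order. If $\operatorname{dist}(\bx,V)^2>\beta|\bx|_i^2$, replace $V$ by $V+\RR\bx$, and abort the run if $\dim V=t$. Then let $\tilde\bx$ be the orthogonal projection of $\bx$ onto the current $V$. By construction,
\begin{equation}\label{eq:res}
\|\bx-\tilde\bx\|^2\leqslant\beta|\bx|_i^2.
\end{equation}
Given the queries, this rule does not involve $\bfA_{i+1}$.

\begin{lemma}\label{lem:monitor}
On $\mathcal H_i$, no monitored $(i+1)$-run is aborted. If, in addition, $\|\bfA_{i+1}\|\leqslant1$ and the run satisfies $\lambda_k(\bSigma_{i+1})>1/z_{i+1}$, then its final subspace $V$ solves $\bfA_{i+1}$.
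\end{lemma}

Write $\mu=z_{i+1}^2$ and $\bfH'=\bfH-\mu\bfA_{i+1}$. In the \emph{ideal} version of a monitored $(i+1)$-run, the answer to $\bx$ is drawn from
\[
\mathcal N_p\big(\bfH'\bx+\mu\bfA_{i+1}\tilde\bx,\ \tilde v^2\bfI_p\big),\qquad
\tilde v^2=\frac{\sigma^2}2\big(\bx^\top\bfH'\bx+\mu\,\tilde\bx^\top\bfA_{i+1}\tilde\bx\big).
\]
Given the other matrices, the ideal run can be carried out with at most $t$ products with $\bfA_{i+1}$, one for each vector added to $V$.

\begin{lemma}\label{lem:ideal}
Fix the starting time, the starting state, the tape and all the matrices, with $\|\bfA_{i+1}\|\leqslant1$. Let $\mathsf P$ and $\mathsf Q$ be the laws of the sequence of answers in the monitored run and in its ideal version. Then $\int(\mathrm d\mathsf P/\mathrm d\mathsf Q)^2\,\mathrm d\mathsf Q\leqslant e^{1/p}$.
\end{lemma}

By the Cauchy--Schwarz inequality, Lemma~\ref{lem:ideal} implies that, for every event $E$,
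\begin{equation}\label{eq:transfer}
\mathsf P(E)\leqslant2\,\mathsf Q(E)^{1/2}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A $0$-run has at most $R<k$ queries, so $\mathcal H_0$ always holds. Let $i\leqslant L-2$, and suppose that $\mathcal H_i$ holds, $\bfA_{i+1}$ is regular and $\mathcal H_{i+1}$ fails. By Lemma~\ref{lem:monitor}, the final subspace of some monitored $(i+1)$-run solves $\bfA_{i+1}$.

Fix the starting time and state of such a run. The tape, the noise and the other matrices are independent of $\bfA_{i+1}$, so Lemma~\ref{lem:kernel} applies to the ideal run. By \eqref{eq:transfer} and Jensen's inequality, the probability that $\bfA_{i+1}$ is regular and is solved by the real run is at most $2e^{-kr/2}$. There are at most $n^L2^S$ runs. Summing over runs and levels and using \eqref{eq:par}, we get
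\begin{equation}\label{eq:H}
\PP(\bfH\text{ is regular and }\mathcal H_{L-1}\text{ fails})\leqslant2Ln^L2^Se^{-kr/2}=o(1).
\end{equation}

Now consider the actual execution, which is an $L$-run, and monitor it with $i=L-1$. Let $\bPi$ be the orthogonal projection onto $\mathcal K=V+\bfP V$, where $V$ is the final subspace. The space $\mathcal K$ has dimension at most $2t$ and is invariant under $\bfP$, so $\bPi$ commutes with $\bfP$. Let $l$ be an independent uniform index in $\{1,\dots,p\}$, and set
\[
\by=(\bfI_p-\bPi)\bY_l,\qquad E=\big\{\text{the run is not aborted and }\|\bfP\by\|^2<\tfrac13\|\by\|^2\big\}.
\]

In the ideal run, condition on $l$, the other matrices, the tape, the answers and the products with $\bfP$. These determine $\by$, $\mathcal K$ and the restriction of $\bfP$ to $\mathcal K$. Conjugating $\bfP$ by a rotation that fixes $\mathcal K$ pointwise changes none of them. Hence the restriction of $\bfP$ to $\mathcal K^\perp$ is conditionally a uniform projection, of rank $p/2+O(t)$. If $\by\ne0$, the ratio $\|\bfP\by\|^2/\|\by\|^2$ has a Beta law with mean $1/2+o(1)$ and variance $O(1/p)$. So $E$ has probability $o(1)$ in the ideal run. By \eqref{eq:transfer} and Jensen's inequality, in the real run too,
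\begin{equation}\label{eq:E}
\PP(E)=o(1).
\end{equation}

We claim that, for each $a\in\{1,2\}$, there is a regular $\bfH$ such that every coupling of $\bY\sim\nu$ and $\bX\sim\mathcal N_p(0,\bfH^{-a})$ satisfies
\begin{equation}\label{eq:claim}
\PP\big(\|\bY-\bX\|\leqslant\sqrt p/5\big)<1/10.
\end{equation}
The case $a=1$ gives both conclusions of the theorem.

Suppose that the claim is false. Fix matrices for which $\bfH$ is regular, and a coupling that violates \eqref{eq:claim}. Apply it independently to $\bY_1,\dots,\bY_p$. This gives independent vectors $\bX_1,\dots,\bX_p$ with law $\mathcal N_p(0,\bfH^{-a})$. We use three properties of $\bX_l$.
\begin{itemize}
\item Since $z_L^2\bfP\preccurlyeq\bfH$ and $\E[\bX_l^\top\bfH\bX_l]\leqslant p$, we have $\E\|\bfP\bX_l\|^2\leqslant p/z_L^2$.
\item The common kernel of the $\bfA_i$ has dimension at least $0.49p$, and the projection of $\bX_l$ onto it is standard Gaussian. Hence $\|\bX_l\|\geqslant0.69\sqrt p$ with probability $1-o(1)$.
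\item Whatever the dependence between $\bPi$ and the $\bX_j$, we have $\sum_j\|\bPi\bX_j\|^2\leqslant2t\,\|[\bX_1,\dots,\bX_p]\|^2$. As $\bfH^{-a}\preccurlyeq\bfI_p$, the last squared norm has expectation at most $Cp$. Hence $\E\|\bPi\bX_l\|^2\leqslant Ct=o(p)$.
\end{itemize}
Therefore, with probability at least $1/10-o(1)$,
\[
\|\bfP\by\|\leqslant\|\bfP\bY_l\|\leqslant0.21\sqrt p\qquad\text{and}\qquad
\|\by\|\geqslant\|\bX_l\|-\|\bPi\bX_l\|-\sqrt p/5\geqslant0.48\sqrt p.
\]
These inequalities imply $\|\bfP\by\|^2<\frac13\|\by\|^2$. By \eqref{eq:H} and Lemma~\ref{lem:monitor}, with probability $1-o(1)$ the matrix $\bfH$ is regular and the run is not aborted. Averaging over the matrices gives $\PP(E)\geqslant1/10-o(1)$, which contradicts \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Use the construction above with $\sigma/p$ in place of $\sigma$, which lowers $\Lambda$ by at most $1$. Draw $\bg\sim\mathcal N_p(0,\bfI_p)$ from the tape, and subtract it from every answer before passing the answer to the given algorithm. This costs no memory. The algorithm now faces $f_{\bg}(\bx)=\frac12\bx^\top\bfH\bx-\bg^\top\bx$, whose minimizer is $\btheta^*=\bfH^{-1}\bg\sim\mathcal N_p(0,\bfH^{-2})$.

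With probability $1-o(1)$ we have $\|\btheta^*\|\leqslant\|\bg\|\leqslant1.2\sqrt p$. In that case
\[
v(\bx)^2=\frac{\sigma^2}{2p^2}\,\bx^\top\bfH\bx\leqslant\frac{\sigma^2}{p^2}\Big(2\big(f_{\bg}(\bx)-f_{\bg}(\btheta^*)\big)+\|\bg\|^2\Big),
\]
so the oracle satisfies Assumption~\ref{asm:g} for $f_{\bg}$. If the corollary were false, then for every regular $\bfH$ the output would be within $\sqrt p/5$ of $\btheta^*$ with probability at least $1/2-o(1)$. This contradicts \eqref{eq:claim} with $a=2$.
\end{proof}

\subsection{Proofs of the technical lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We first reduce the problem to a Wishart matrix whose kernel is small. We then show that this matrix is hard to distinguish from one that has no kernel.

\emph{Step 1: reduction.} Let $D=d+t$. Let $\bg_1,\dots,\bg_t$ be standard Gaussian vectors in $\RR^p$, independent of each other and of $\bfG$. Split the matrix $[\bg_1,\dots,\bg_t]$ into its first $d$ rows $\bGamma'$ and its remaining rows $\bGamma''$. Define
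\[
\bfJ=\begin{bmatrix}\bfG&\bGamma'\\ \mathbf0&\bGamma''\end{bmatrix}\in\RR^{p\times D},\qquad
\bfW=[\bfG,\bGamma']^\top[\bfG,\bGamma']\sim\mathcal W_D(d).
\]

We generate $\bfO$ gradually, in the spirit of \cite{CDLLN24}. At any time, $\bfO^\top$ has been specified on a subspace $\mathcal K$, initially $\{0\}$. Given the past and $\bfG$, it is uniform among the orthogonal extensions. A query $\bx$ is handled in two steps.
\begin{enumerate}
\item If $\bx\notin\mathcal K$, take the unit vector along its component in $\mathcal K^\perp$. Its image under $\bfO^\top$ is uniform on the unit sphere of $(\bfO^\top\mathcal K)^\perp$. We generate this image by projecting the next unused $\bg_b$ onto that space and normalizing. We then add $\bx$ to $\mathcal K$.
\item Now $\bfO^\top\bx$ is specified. If $\bar\bfA\bfO^\top\bx\notin\bfO^\top\mathcal K$, take the unit vector along its orthogonal component. We draw its image under $\bfO$ uniformly from the unit sphere of $\mathcal K^\perp$, and add this image to $\mathcal K$. The answer $\bfO\bar\bfA\bfO^\top\bx$ is now specified.
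\end{enumerate}
This produces the correct joint law of $\bfG$, the transcript and the restriction of $\bfO^\top$ to $V$.

For $\bc\in\RR^D$, let $\bc_{(1)}$ be its first $d$ coordinates and $\bc_{(2)}$ its last $t$ coordinates. The vector $\bg_b$ is the $(d+b)$-th column of $\bfJ$, and
\[
\bar\bfA\bfJ\bc=p^{-2}\bfJ\begin{bmatrix}(\bfW\bc)_{(1)}\\0\end{bmatrix},\qquad
(\bfJ\bc)^\top(\bfJ\bc')=\bc^\top\bfW\bc'+(\bGamma''\bc_{(2)})^\top(\bGamma''\bc'_{(2)}).
\]
So every vector of $\bfO^\top\mathcal K$ can be represented as $\bfJ\bc$, and both steps can be performed on the coefficients $\bc$. This requires only $\bGamma''$, which is independent of $\bfW$, and one product with $\bfW$ for each new coefficient vector. The whole interaction is thus simulated with at most $2t$ products with $\bfW$. By linearity and padding, we may assume that exactly $2t$ orthonormal vectors are multiplied by $\bfW$.

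Let $F$ be the event that their span contains a $k$-dimensional subspace on which $\bc^\top\bfW\bc\leqslant p^{-5}\|\bc\|^2$. This event is determined by the $2t$ vectors and their products. Suppose that $\bfA$ is regular, $V$ solves $\bfA$ and $\|\bfJ\|\leqslant p^2$. For $\bu$ in the corresponding subspace of $V$, write $\bfO^\top\bu=\bfJ\bc$. Then
\[
\bc^\top\bfW\bc=\|[\bfG,\bGamma']\bc\|^2\leqslant p^4\|\bfG^\top[\bfG,\bGamma']\bc\|^2=p^6\,\bu^\top\bfA\bu\leqslant p^{-9}\|\bfJ\bc\|^2\leqslant p^{-5}\|\bc\|^2,
\]
so $F$ holds. Moreover, $\PP(\|\bfJ\|>p^2)\leqslant\PP(\chi^2_{p^2}>p^4)\leqslant2^{p^2/2}e^{-p^4/4}$. It therefore suffices to prove that $\PP(F)\leqslant e^{-2kr}$.

\emph{Step 2: changing the degrees of freedom.} Write $\PP_a$ for the law of the $2t$ vectors and their products when the same querying rule is applied to $\bfW\sim\mathcal W_D(a)$. The rule is extended arbitrarily where it is undefined. In an orthonormal basis that starts with the first query,
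\[
\bfW=\begin{bmatrix}s&\sqrt s\,\bg^\top\\ \sqrt s\,\bg&\bg\bg^\top+\bfW'\end{bmatrix},
\]
where $s\sim\chi^2_a$, $\bg\sim\mathcal N_{D-1}(0,\bfI_{D-1})$ and $\bfW'\sim\mathcal W_{D-1}(a-1)$ are independent. This is Bartlett's decomposition, applied to adaptive queries in \cite{BHSW20}. The first answer is equivalent to $(s,\bg)$. Given it, each later product with $\bfW$ is equivalent to a product with $\bfW'$.

By induction, the transcript is a function of independent variables $\chi^2_a,\dots,\chi^2_{a-2t+1}$ and of further independent variables. Neither the function nor the law of the further variables depends on $a$.

Let $h_\alpha$ be the $\chi^2_\alpha$ density. For $\alpha>d-2t$, \eqref{eq:par} gives $\alpha/2-r\geqslant d/4$, and so
\[
\int\frac{h_\alpha^2}{h_{\alpha+2r}}=\frac{\Gamma(\alpha/2+r)\,\Gamma(\alpha/2-r)}{\Gamma(\alpha/2)^2}
=\prod_{j=0}^{r-1}\Big(1+\frac r{\alpha/2-r+j}\Big)\leqslant e^{4r^2/d}.
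\]
The Cauchy--Schwarz inequality and $tr\leqslant kd$ now yield
\begin{equation}\label{eq:com}
\PP_d(F)^2\leqslant e^{8tr^2/d}\,\PP_{d+2r}(F)\leqslant e^{8kr}\,\PP_{d+2r}(F).
\end{equation}

\emph{Step 3: the nonsingular case.} Let $\bfW\sim\mathcal W_D(d+2r)$, and note that $d+2r\geqslant D+r$. On $F$, the matrix $\bfW$ has $k$ eigenvalues at most $p^{-5}$. The sum of the principal $k\times k$ minors of $\bfW^{-1}$ is then at least $p^{5k}$. There are at most $p^k$ such minors, so one of them is at least $p^{4k}$.

The reciprocal of the minor with index set $I$ is $\det\bfW/\det\bfW_{I^cI^c}$. By Bartlett's decomposition, it is a product of $k$ independent $\chi^2_\alpha$ variables, each with $\alpha>r$. For $r\geqslant8$, these satisfy
\[
\E\big[(\chi^2_\alpha)^{-r/4}\big]=2^{-r/4}\,\frac{\Gamma(\alpha/2-r/4)}{\Gamma(\alpha/2)}\leqslant1,
\]
because $\Gamma$ is increasing on $[2,\infty)$. Markov's inequality and a union bound give $\PP_{d+2r}(F)\leqslant p^{k-kr}$. Together with \eqref{eq:com}, this gives $\PP_d(F)\leqslant e^{-2kr}$ for large $p$.
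\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
On $\mathcal H_i$, the matrix $\bSigma_i$ of an $(i+1)$-run is a sum of $n$ matrices whose $k$-th eigenvalues are at most $1/z_i$. Weyl's inequality gives $\lambda_{nk}(\bSigma_i)\leqslant n/z_i$.

Suppose that $t=2nk$ queries are added to $V$, and normalize them so that $|\bx|_i=1$. Each is at squared distance more than $\beta$ from the span of the previous ones, so their Gram determinant exceeds $\beta^{2nk}$. Each has Euclidean norm at most $1$, so all eigenvalues of their Gram matrix are at most $t$. These eigenvalues are also bounded by the corresponding eigenvalues of $\bSigma_i$, so the last $nk$ of them are at most $n/z_i$. Hence $\beta^2<tn/z_i$, that is, $p^2<tn$. This is false, so the run is not aborted.

For the second claim, let $\widetilde\bSigma=\sum_{\bx}\tilde\bx\tilde\bx^\top/|\bx|_{i+1}^2$, whose range lies in $V$. By \eqref{eq:z}, we have $4N\beta\leqslant z_{i+1}^{-1}$ and $\beta\leqslant z_{i+1}^{-2}$. From \eqref{eq:res} and $|\bx|_i\leqslant|\bx|_{i+1}$ we obtain
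\[
\bSigma_{i+1}\preccurlyeq2\widetilde\bSigma+2N\beta\bfI_p,\qquad
\tilde\bx^\top\bfA_{i+1}\tilde\bx\leqslant2\,\bx^\top\bfA_{i+1}\bx+2\|\bx-\tilde\bx\|^2\leqslant\frac{4|\bx|_{i+1}^2}{z_{i+1}^2}.
\]
The first inequality gives $\lambda_k(\widetilde\bSigma)\geqslant1/(4z_{i+1})$. So the orthogonal projection $\bPi_k$ onto the span of $k$ leading eigenvectors of $\widetilde\bSigma$ satisfies $\bPi_k\preccurlyeq4z_{i+1}\widetilde\bSigma$. The second inequality and \eqref{eq:z} then give
\[
\tr(\bfA_{i+1}\bPi_k)\leqslant4z_{i+1}\tr(\bfA_{i+1}\widetilde\bSigma)\leqslant16N/z_{i+1}\leqslant p^{-15}.
\]
The range of $\bPi_k$ lies in $V$, so $V$ solves $\bfA_{i+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Given the same past answers, the two runs make the same query $\bx$, compute the same $\tilde\bx$ and take the same decision to abort. Note that $\tilde v^2\geqslant\sigma^2|\bx|_i^2/2$. By \eqref{eq:res}, the difference $\boldsymbol\Delta=\mu\bfA_{i+1}(\bx-\tilde\bx)$ between the two means satisfies $\|\boldsymbol\Delta\|^2\leqslant2\mu^2\beta\tilde v^2/\sigma^2$. The triangle inequality gives
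\[
|v(\bx)-\tilde v|\leqslant\sigma\sqrt{\mu/2}\,\big\|\bfA_{i+1}^{1/2}(\bx-\tilde\bx)\big\|\leqslant\sqrt{\mu\beta}\,\tilde v.
\]
Hence $u=v(\bx)^2/\tilde v^2-1$ satisfies $|u|\leqslant3\sqrt{\mu\beta}\leqslant1/2$. For the densities $\phi$ and $\tilde\phi$ of the real and the ideal answer, a Gaussian integral yields
\[
\log\int\frac{\phi^2}{\tilde\phi}=-\frac p2\log(1-u^2)+\frac{\|\boldsymbol\Delta\|^2}{(1-u)\tilde v^2}
\leqslant9p\mu\beta+\frac{4\mu^2\beta}{\sigma^2}\leqslant\frac{13p^2}{\sigma^2z_{i+1}}\leqslant\frac1{pN}.
\]
This holds for every history, and a run has at most $N$ queries. Successive conditioning completes the proof.
\end{proof}

\section{Proof of the upper bound}

We take $m=1$ and set $\bfM_q=\bfC_q^\top\bfH\bfC_q$. Real numbers are stored in fixed-point form with $\ell=C\log(p\kappa)$ bits, and $\ell=O(p)$. Since $\log(1/\tau)\geqslant\min\{\log(p\kappa),\frac1{11}\log(p/\sigma)\}$, we have $Q\leqslant\Lambda+7$. In particular, $\sqrt2\cdot3^Q\leqslant p^2$ for large $p$.

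\textbf{Proof overview}: We first analyze Algorithm~\ref{alg} with exact gradients. We then show that, with high probability, the noise does not change any rounded entry. Finally, we recompute entries in small space using determinants. This last step combines the classical trace method \cite{Csa76} with modular arithmetic; see \cite{LNY25} for linear algebra in linear space.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: exact gradients.} Fix the shifts $u_q$. We show by induction that
\begin{equation}\label{eq:inv}
\bfI_p\preccurlyeq\bfM_q\preccurlyeq K_q\bfI_p,\qquad\|\bfC_q\|\leqslant3^q.
\end{equation}
This holds for $q=0$. The entries of $\widehat\bfM_q-\bfM_q$ are at most $\gamma_q$ in absolute value, so its norm is at most $\epsilon_q$. Therefore $\bfB=\widehat\bfM_q+2\epsilon_q\bfI_p$ satisfies
\[
\bfM_q+\epsilon_q\bfI_p\preccurlyeq\bfB\preccurlyeq(1+3\epsilon_q)\bfM_q.
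\]
If line~7 is computed exactly, the spectrum of $\bfM_{q+1}=(1+4\epsilon_q)\bfU_q^{-\top}\bfM_q\bfU_q^{-1}$ lies between $(1+4\epsilon_q)/(1+3\epsilon_q)$ and $1+4\epsilon_q$. Also $\|\bfC_{q+1}\|\leqslant2\|\bfC_q\|$, since $\bfB\succcurlyeq(1+\epsilon_q)\bfI_p$. Thus \eqref{eq:inv} holds at $q+1$ with a margin of at least $\tau/10\geqslant(10p\kappa)^{-1}$. It still holds when the entries of $\bfC_{q+1}$ are computed to precision $(p\kappa)^{-C}$, which we do by a fixed deterministic rule.

The recursion $K_{q+1}=1+\tau\sqrt{K_q}$ gives $K_q\leqslant2\kappa^{2^{-q}}$. Hence $K_{Q-2}\leqslant2/\tau$, $K_{Q-1}\leqslant2$ and $K_Q\leqslant1+2/p$. So $\bfH^{1/2}\bfC_Q$ is within $1/p$ of an orthogonal matrix $\bfO$ in operator norm. The vector $\bX=\bfH^{-1/2}\bfO\bxi$ has law $\pi$ and satisfies
\begin{equation}\label{eq:out}
\|\bfC_Q\bxi-\bX\|\leqslant\|\bxi\|/p.
\end{equation}

\emph{Step 2: noisy gradients.} Let $\bfC_q$, $\bfM_q$ and $\widehat\bfM_q$ denote the matrices of Step~1. The matrix $\bfM_q$ does not depend on $u_q$. So, with probability at least $1-2Qp^{-2}$, all the numbers $(\bfM_q)_{ab}/\gamma_q+u_q$ are at distance more than $p^{-4}$ from the integers.

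Consider one evaluation of $\bc_a^\top\by_b$ with the correct columns. By \eqref{eq:inv} and Assumption~\ref{asm:g}, its error is centered Gaussian with standard deviation at most
\[
3^Q\sigma\sqrt{2K_q/n_0}\leqslant p^{-7}\tau\sqrt{K_q}=5p^{-6}\gamma_q.
\]
Including the fixed-point rounding of the average, the error is below $p^{-4}\gamma_q$ except with probability $2e^{-p^2/2}$. Both implementations below make at most $p^{C\Lambda}=e^{O(\log^2p)}$ evaluations. By induction over the evaluations in the order in which they are completed, all of them return the entries of $\widehat\bfM_q$, outside an event of probability $O(p^{-2}\log p)$.

This event is independent of $\bxi$. On it, the algorithm returns zero if an operation is undefined or overflows, so that $\|\bvartheta-\bX\|\leqslant2\sqrt p+\|\bxi\|$ in every case. Outside it, \eqref{eq:out} applies, and the final rounding and projection contribute $O(1/p)$ to the mean squared error. Hence $\E\|\bvartheta-\bX\|^2=O(p^{-1}\log p)\leqslant1$.

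\emph{Step 3: resources.} In case \textbf{b)}, we store $\bfC_q$ and the running averages of the $p^2$ inner products. The $p$ columns are queried in parallel, so $T=Qn_0$, and $n_0\leqslant\lceil p^{20}\sigma^2\rceil$.

In case \textbf{a)}, entries are computed recursively on demand. An entry of $\widehat\bfM_q$ needs two columns of $\bfC_q$ and $n_0$ queries. Let $\bfB_b$ be the leading $b\times b$ block of $\bfB$. The $b$-th column of $\bfU_q^{-1}$ is the last column of $\bfB_b^{-1}$, divided by the square root of its last entry and padded with zeros. By Cramer's rule, each of its first $b$ entries is a cofactor of $\bfB_b$ divided by $(\det\bfB_b\det\bfB_{b-1})^{1/2}$, where $\det\bfB_0=1$.

It thus suffices to compute minors of $\bfB/\gamma_q$, an integer matrix with entries of $O(\ell)$ bits. By Hadamard's inequality, such a minor has $O(p\ell)$ bits. By Chebyshev's estimates, it is determined by its residues modulo the primes in $(p,Cp\ell]$. For one prime, we compute the traces of the first $p$ powers of the submatrix by applying it repeatedly to each basis vector. This takes $O(p^4)$ entries and $O(p\ell)$ bits. Newton's identities then give the determinant modulo the prime, since the prime exceeds $p$. The residues are combined one at a time by the Chinese remainder theorem, again within $O(p\ell)$ bits.

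Altogether, one entry of $\bfC_{q+1}$ requires at most $p^C$ entries of $\bfC_q$, at most $p^C$ queries and $O(p\ell)$ bits of working space. The product $\bfC_Q\bxi$ is accumulated entry by entry, with $\bxi$ and the shifts read from the tape. The recursion has depth $Q\leqslant\Lambda+7$, so $T\leqslant p^{C\Lambda}$ and $S\leqslant Cp\Lambda\log(p\kappa)$.
\end{proof}

\end{document}
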